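# Top-k Relevant Subgroups in Polynomial Space and Near-Linear Time per Unpruned Relevant Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discovery of the $k$ best relevant (non-dominated) subgroups in $m$ binary-labeled records over $n$ binary features. The quality may be any function that is nondecreasing in the number of true positives and nonincreasing in the number of false positives. The algorithm of Grosskreutz and Paurat spends $O(n^2m)$ time on each unpruned subgroup that is closed on the positives, relevant or not. Later work achieved polynomial memory and, separately, output-polynomial listing of the relevant subgroups.

We obtain both guarantees at once, together with pruning and a near-linear dependence on $m$. Let $M$ be the number of relevant subgroups whose optimistic estimate reaches the $k$-th best quality. Our randomized algorithm uses polynomial memory and, with high probability, finds an exact solution in time $\tilde O(n^2m\,M\log 2M)$. Deterministically, we achieve time $O(n^2m^2M\log m)$ with polynomial memory, or $O(n^2mM)$ with memory proportional to $M$. We also list all relevant subgroups deterministically with polynomial delay and polynomial memory.

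## 1 Introduction

Subgroup discovery looks for conjunctions of features that single out unusually many positive records. Many of the best-scoring conjunctions are redundant, because another one covers all of their positives and no further negatives. The theory of relevance [11, 6] discards these, and the task is to find the best $k$ of those that remain.

Grosskreutz and Paurat [8] solve this task by a pruned traversal of the subgroups that are closed on the positives. Their algorithm takes $O(n^2m)$ time per visited subgroup and stores every subgroup that it generates. It may visit exponentially many subgroups when only one is relevant.

In this paper we pay only for *relevant* subgroups that survive pruning, and we do not store them. If their number is $M$, then with probability $1-\delta$ we find an exact solution in time $\tilde O(n^2m\,M\log 2M)$, using polynomial memory. Throughout, $\tilde O$ hides powers of $\log(nm/\delta)$. The result holds for all qualities that are monotone in the true and false positive counts, including those of [8]. We have $\log_2M\le n$, but $M$ itself can be much larger than $k$.

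The dependence on $m$ is the delicate part. Under the Hitting Set Conjecture, a single relevance test needs nearly quadratic time in $m$. We show, however, that a relevant subgroup whose test is expensive can be reached from many other relevant subgroups. We therefore give each subgroup a random time budget, small on average, and abandon tests that exceed it. With high probability, one of the many predecessors can afford the test.

Section 2 fixes notation, and Section 3 states the task and its obstacles. Section 4 presents the algorithm and proves the main result, Theorem 7. Section 5 treats the listing of all relevant subgroups.

### 1.1 Related Work

Garriga et al. [6] characterized the relevant subgroups among those closed on the positives, and computed them by filtering. The algorithm of [8] adds optimistic estimate pruning. Its successor [9] uses iterative deepening to reduce the memory to a polynomial, but still searches the closed subgroups. Seki and Yamada [12] prune a search of the closed subgroups by dominance checks.

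The closest earlier result is due to Grosskreutz [7], who lists all relevant subgroups in output-polynomial time. The idea of confining the search to relevant subgroups and their one-feature extensions should be credited to that work. We compare with its announced guarantee, not with the degree of its polynomial. To our knowledge, no earlier algorithm is output-polynomial in polynomial memory or has polynomial delay.

| Approach | Time bound depends on | Time per such subgroup | Memory |
|---|---|---|---|
| [8] | unpruned closed subgroups | $O(n^2m)$ | can be exponential |
| [9] | unpruned closed subgroups | polynomial | polynomial |
| [7] | all relevant subgroups | (output-polynomial in total) | no polynomial bound known to us |
| Theorem 7(a), randomized | unpruned relevant subgroups | $\tilde O(n^2m\log 2M)$ | polynomial |
| Theorem 7(b) | unpruned relevant subgroups | $O(n^2m^2\log m)$ | $O(m+kn)$ |
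| Theorem 7(c) | unpruned relevant subgroups | $O(n^2m)$ | $O(Mn^2+m)$ |

We use several standard tools:

- reverse search [3] and alternating output [13];
- the Occam argument [4], applied to covering a sample of elements, as in [5];
- leading zeros of pairwise independent hash values [2];
- the budget-doubling threshold search of Helmert et al. [10].

Our main new ingredients are the predecessor count of Lemma 3 and the random budgets that exploit it.

## 2 Preliminaries

### 2.1 Subgroups and Quality

Let $F$ be a set of $n\ge1$ features. The $m\ge2$ records are split into positives $P$ and negatives $N$. We treat a record as the set of its features, and repeated records are allowed. A *subgroup* is a set $X\subseteq F$. We write
$$TP(X)=\{p\in P:X\subseteq p\},\qquad FP(X)=\{e\in N:X\subseteq e\},\qquad t(X)=|TP(X)|,$$
and $X+f$ for $X\cup\{f\}$.

The quality is $q(X)=\varphi(t(X),|FP(X)|)$, where $\varphi$ is nondecreasing in its first argument and nonincreasing in its second. Then $\omega(x)=\varphi(x,0)$ is nondecreasing, and $\omega(t(X))$ is an *optimistic estimate*: it bounds the quality of $X$ and of all its supersets.

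The qualities of [8] are $\varphi(x,y)=(x+y)^a\big(\frac{x}{x+y}-p_0\big)$, with $0\le a\le1$ and $p_0=|P|/m$. At the origin we read $0/0=0$ and $0^0=1$. These functions are monotone as required. Indeed, away from the origin their partial derivatives are $(x+y)^{a-2}$ times
$$a(1-p_0)x+(1-ap_0)y\ \ge0\qquad\text{and}\qquad-(1-a+ap_0)x-ap_0y\ \le0,$$
and $\varphi(0,y)\le\varphi(0,0)\le\varphi(x,0)$. For $a=1$ and $a=1/2$, the function $\omega$ is the tight estimate used in [8].

We work on a word RAM with logarithmic word size. Evaluating $\varphi$, comparing its values and drawing a random integer take unit time. Memory is counted in words, excluding the read-only input and the output stream.

### 2.2 Closure and Relevance

Let $\Gamma(X)$ be the intersection of the records in $TP(X)$, and $\Gamma(X)=F$ if there are none. It can be computed in time $O(nm)$. We call $X$ *closed* if $\Gamma(X)=X$, so "closed" always means closed on the positives. There are at most $2^{\min(n,m)}$ closed subgroups. A closed proper subset of a closed subgroup has strictly more true positives.

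A subgroup $Y$ *dominates* $X$ if $TP(Y)\supseteq TP(X)$ and $FP(Y)\subseteq FP(X)$. Following the characterization in [6], we call $Z$ *relevant* if it is closed and no closed $Y\subsetneq Z$ has $FP(Y)=FP(Z)$. Every $X$ is dominated by a relevant subgroup, namely by any minimal closed subset of $\Gamma(X)$ with the same false positives as $\Gamma(X)$.

Let $R$ be the set of relevant subgroups, and put $R_s=\{Z\in R:t(Z)\ge s\}$. The *root* $\Gamma(\emptyset)$ is relevant, and it is the only closed subgroup with $t=|P|$.

## 3 Relevant Subgroup Discovery

**Task 1.** *Given the data, $\varphi$ and $k\ge1$, return a set $G$ of $\min(k,|R|)$ relevant subgroups of highest quality.*

Dominating a subgroup never lowers the quality. Hence every subgroup is either dominated by a member of $G$ or no better than the worst member of $G$, as Task 2 of [8] requires.

Let $\theta^*$ be the $k$-th highest quality in $R$, with $\theta^*=-\infty$ if $|R|<k$. Our complexity parameter is
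$$M=|R^*|,\qquad R^*=\{Z\in R:\omega(t(Z))\ge\theta^*\}.$$
These are the relevant subgroups that survive pruning when the final threshold is known in advance. They include the root.

### 3.1 Two Examples

The threshold in [8] never exceeds $\theta^*$, so that algorithm visits every *closed* $Z$ with $\omega(t(Z))>\theta^*$. Apart from ties at $\theta^*$, it thus visits all of $R^*$, and it can visit far more. Take the positives $F\setminus\{f\}$ for $f\in F$, the single negative $F$, any quality from [8], and $k=1$. Every subgroup is closed, only $\emptyset$ is relevant, and $\theta^*=0$. So $M=1$, while $2^n-1$ closed subgroups have a positive estimate.

For a second example, write $13$ for $\{1,3\}$ and so on. Take the positives $123,13,1,2$ and the negatives $13,2$. The closed subgroups are $\emptyset,1,2,13,123$, and only $13$ is irrelevant. Extending the root by feature $3$ and closing gives this irrelevant subgroup. The relevant subgroup $123$ arises twice, as $\Gamma(1+2)$ and as $\Gamma(2+1)$.

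### 3.2 Obstacles

As the second example shows, a traversal must reject irrelevant extensions and avoid duplicates. It must do so without a table of earlier results. Rejection alone appears to be expensive.

The Hitting Set Conjecture [1] concerns two lists $\mathcal A,\mathcal B$ of $\nu$ subsets of a universe $V$ of size $c\log\nu$. It asserts that there is no $\gamma>0$ such that, for every $c$, one can decide in time $O(\nu^{2-\gamma})$ whether some member of $\mathcal A$ meets all members of $\mathcal B$.

**Proposition 1.** *Under this conjecture, there is no $\gamma>0$ for which the relevance of a given subgroup can be decided in time $O(m^{2-\gamma}\,\mathrm{poly}(n))$.*

*Proof.* Let $F$ be $V$ together with one new feature. The positives are $F$ and the members of $\mathcal A$. The negatives are the complements in $V$ of the members of $\mathcal B$. The subgroup $F$ is closed and has no false positives. Its closed proper subsets are the intersections of nonempty subfamilies of $\mathcal A$. So $F$ is irrelevant exactly when some member of $\mathcal A$ lies in no negative, that is, meets every member of $\mathcal B$. Here $m=2\nu+1$ and $n=O(\log\nu)$. ∎

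We therefore need to amortize the tests over the traversal.

## 4 Our Approach

### 4.1 Certificates and Predecessors

A subgroup $X$ *excludes* $K\subseteq N$ if $K\cap FP(X)=\emptyset$. This property passes to supersets of $X$.

Fix a closed subgroup $Z$. A negative $e\notin FP(Z)$ *covers* a positive $p\notin TP(Z)$ if $Z\cap p\subseteq e$. A *certificate* for $Z$ is a set $K\subseteq N\setminus FP(Z)$ whose members together cover all of $P\setminus TP(Z)$. It is *irredundant* if no proper subset is a certificate. Only the root has the empty certificate.

**Lemma 2.** *Let $Z$ be closed. A set $K\subseteq N\setminus FP(Z)$ is a certificate for $Z$ if and only if no closed proper subset of $Z$ excludes $K$. Moreover, $Z$ is relevant if and only if it has a certificate.*

*Proof.* For $p\notin TP(Z)$, the set $Z\cap p$ is a closed proper subset of $Z$. Conversely, a closed $Y\subsetneq Z$ lies in some positive $p\notin TP(Z)$, and so $Y\subseteq Z\cap p$. This gives the first claim.

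If $Z$ has a certificate, every closed proper subset has a false positive that $Z$ lacks, so $Z$ is relevant. If $Z$ is relevant, no closed proper subset excludes $N\setminus FP(Z)$, so this set is a certificate. ∎

A certificate $K$ can be made irredundant in time $O(|K|nm)$ and memory $O(n+m)$. Count, for each positive, the members of $K$ that cover it. Then go through $K$ in input order, deleting a member and updating the counts whenever every positive it covers has count at least two.

Now let $K$ be an irredundant certificate for a non-root $Z$. For $e\in K$, let $P_e$ be the set of positives covered by $e$ and by no other member of $K$. The sets $P_e$ are nonempty and pairwise disjoint. Define a pair $(Y_e,f_e)$ as follows.

- Start with $Y=Z$ and scan $P_e$ in input order. For each $p$, replace $Y$ by $Y\cap p$ if $Y\cap p$ excludes $K\setminus\{e\}$. The final set is $Y_e$.
- Let $f_e$ be the first feature in $Z\setminus e$. It exists because $e\notin FP(Z)$.

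In the second example, $Z=123$ has the certificate $\{13,2\}$, and the two sets $Y_e$ are $1$ and $2$.

**Lemma 3.** *The $|K|$ subgroups $Y_e$ are distinct and relevant. They satisfy*
$$t(Y_e)>t(Z),\qquad f_e\notin Y_e,\qquad\Gamma(Y_e+f_e)=Z.$$
*All pairs $(Y_e,f_e)$ can be generated in total time $O(|K|nm)$ and memory $O(n+m)$.*

*Proof.* The set $Y_e$ is closed and excludes $K\setminus\{e\}$. The first $p\in P_e$ is accepted by the scan, so $Y_e\subseteq Z\cap p\subseteq e$. Hence $Y_e\subsetneq Z$, $t(Y_e)>t(Z)$ and $f_e\notin Y_e$. Since $e$ is the only member of $K$ that contains $Y_e$, the sets $Y_e$ are distinct.

Suppose that $Y_e\cap p$ excludes $K\setminus\{e\}$ for some $p\notin TP(Y_e)$. Then $p\notin TP(Z)$, and $Z\cap p$ also excludes $K\setminus\{e\}$. As $K$ is a certificate, $p\in P_e$. When $p$ was scanned, the current set contained $Y_e$, so $p$ was accepted. This gives $Y_e\subseteq p$, a contradiction. Thus $K\setminus\{e\}$ is a certificate for $Y_e$, and $Y_e$ is relevant.

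The set $\Gamma(Y_e+f_e)$ is a closed subset of $Z$. It excludes $K\setminus\{e\}$ because it contains $Y_e$, and it excludes $e$ because it contains $f_e$. By Lemma 2 it equals $Z$.

The sets $P_e$ are found in time $O(|K|nm)$. Since they are disjoint, all scans together have at most $m$ steps, each costing $O(|K|n)$. ∎

Thus a subgroup that has only large certificates has correspondingly many predecessors.

### 4.2 The Algorithm

Put $\ell=\lceil\log_2(2m)\rceil$, and let $\lambda\ge1$ be an integer to be chosen later. A *seed* consists of the following independent, uniformly random objects:

- permutations $\pi_1,\dots,\pi_{2\ell}$ of $P$;
- strings $c_i,\,c_{i,f}\in\{0,1\}^\ell$ for $1\le i\le\lambda$ and $f\in F$.

The seed is stored and is used throughout one traversal.

**Budgets.** Let $h_i(Y)=c_i\oplus\bigoplus_{f\in Y}c_{i,f}$, and let $z_i(Y)\in\{0,\dots,\ell\}$ be its number of leading zeros. The *weight* and the *budget* of $Y$ are
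$$w(Y)=\max_{i\le\lambda}2^{z_i(Y)},\qquad b(Y)=4\ell^2w(Y)+2\lambda.$$

**Finding a certificate.** Algorithm 1 covers growing samples of the positives that are still uncovered. Covering *greedily* means repeatedly choosing the negative that covers the most uncovered sample members, with ties broken by input order.

```text
Algorithm 1: Certify(Z, b), for a closed non-root Z
 1  U := P \ TP(Z);  K := {};  r := 1
 2  for rounds j = 1, 2, ... while U is nonempty
 3      if r > b, return fail
 4      S := the first min(r, |U|) members of U in the order π_j
 5      if no negative covers some member of S, return fail
 6      cover S greedily and add the chosen negatives to K
 7      delete from U all positives that they cover
 8      if more than half of U survived line 7, set r := 2r
 9  make K irredundant and return it
```

The budget $b$ can only cut a run short. For a fixed seed, all successful calls on $Z$ therefore return the same certificate $K(Z)$. With $b=\infty$, the call succeeds exactly when $Z$ is relevant.

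**The traversal.** The *parent pair* of a relevant non-root $Z$ is the pair $(Y_e,f_e)$, $e\in K(Z)$, for which $w(Y_e)$ is largest. Ties are broken by the input order of $e$. Given a threshold $s\in\{0,\dots,|P|\}$, we run Algorithm 2 from the root.

```text
Algorithm 2: Visit(Y)
 1  report Y
 2  for each feature f not in Y
 3      Z := Γ(Y + f)
 4      if t(Z) ≥ s, Certify(Z, b(Y)) succeeds,
           and (Y, f) is the parent pair of Z
 5          Visit(Z)
```

For every seed, the traversal visits only members of $R_s$, because each visited subgroup has a certificate. It visits each at most once, because parent pairs are unique.

### 4.3 Properties

#### 4.3.1 Correctness of the Traversal

**Lemma 4.** *Algorithm 1 has at most $2\ell$ rounds. It takes time $O(\ell bnm)$ and working memory $O(n+m)$, and any certificate it returns has size at most $2\ell b$.*

*Suppose that $Z$ is a relevant non-root subgroup whose smallest certificate has size $\tau$. Then, with probability at least $1-2\ell\,2^{-\lambda}$ over the permutations, the algorithm succeeds for all $b\ge2(\tau\ell^2+\lambda)$.*

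*Proof.* Call a round *bad* if it doubles $r$. Every other round at least halves $|U|$, so there are at most $\ell$ of those. A bad round requires $r<|U|\le m$, so there are at most $\ell$ bad rounds as well.

For the greedy cover, store for each negative the number of uncovered sample members it covers. Each sample member costs $O(nm)$ to enter into these counts and $O(nm)$ to remove. At most $r$ negatives are chosen, and each costs $O(nm)$ to select and apply. A round thus takes time $O(rnm)$, where $r\le b$. Before line 9 we have $|K|\le2\ell b$, so that line also fits the bound.

For the last claim, consider the run with $b=\infty$. Every sample can be covered by $\tau$ negatives, so each greedy choice covers at least a $1/\tau$ fraction of what remains of the sample. Since $m(1-1/\tau)^{\tau\ell}<1$, a round chooses at most $\tau\ell$ negatives. There are at most $(m+1)^{\tau\ell}\le2^{\tau\ell^2}$ sets of negatives of at most this size.

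Condition on $\pi_1,\dots,\pi_{j-1}$, which determine $U$ and $r$ in round $j$. If $r\ge|U|$, the round is not bad. Otherwise $S$ is a uniformly random $r$-subset of $U$. A fixed set of negatives that covers less than half of $U$ covers all of $S$ with probability at most $2^{-r}$. So the round is bad with probability at most $2^{\tau\ell^2-r}$.

By a union bound over the rounds, with probability at least $1-2\ell\,2^{-\lambda}$ no round with $r\ge\tau\ell^2+\lambda$ is bad. In that case $r$ stays below $2(\tau\ell^2+\lambda)$. ∎

Call a relevant non-root $Z$ *stranded* if $\mathrm{Certify}(Z,b(Y))$ fails, where $(Y,f)$ is its parent pair.

**Lemma 5.** *Every fixed subgroup $Y$ has $\mathbb E\,b(Y)\le B:=10\lambda\ell^3$. Every fixed relevant non-root subgroup is stranded with probability at most $(2\ell+1)2^{-\lambda}$.*

*Proof.* The string $h_i(Y)$ is uniform, so $\mathbb E\,2^{z_i(Y)}=\ell/2+1\le2\ell$. Hence $\mathbb E\,w(Y)\le2\lambda\ell$, which gives the first claim.

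Let $Z$ be relevant and not the root, and let $\tau$ be the size of its smallest certificate. Condition on the permutations. This fixes $K(Z)$, and Lemma 3 supplies at least $\tau$ distinct subgroups $Y_e$. Fix $\tau$ of them. The hash functions are still independent and random.

Choose $u$ with $2^u\le\tau<2^{u+1}$, and note that $u\le\ell$. For fixed $i$, let $C$ be the number of the chosen subgroups with $z_i\ge u$. The values of $h_i$ at distinct subgroups are pairwise independent. So $C$ has mean $\mu=\tau2^{-u}\ge1$ and variance at most $\mu$, and
$$\Pr[C>0]\ \ge\ \frac{\mu^2}{\mathbb E\,C^2}\ \ge\ \frac{\mu^2}{\mu^2+\mu}\ \ge\ \frac12.$$

The $\lambda$ hash functions are independent. With probability at least $1-2^{-\lambda}$, some $Y_e$ therefore has weight at least $2^u>\tau/2$. The parent has the largest weight, so its budget then exceeds $2(\tau\ell^2+\lambda)$. Adding the failure probability from Lemma 4 completes the proof. ∎

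#### 4.3.2 Listing with a Size Limit

The expected time of the traversal is governed by $|R_s|$. We do not know which $s$ is needed, and a value that is too small could make $R_s$ huge. So we impose a limit $L$.

**Lemma 6.** *Let $1\le L\le2^{\min(n,m)}$ and $0<\varepsilon\le1/2$. There is a procedure $\mathrm{List}(s,L)$ that either gives up or completes a traversal, with the following properties.*

1. *The probability that it completes a traversal whose set of visited subgroups differs from $R_s$ is at most $\varepsilon$.*
2. *If $|R_s|\le L$, it gives up with probability at most $\varepsilon$.*
3. *It always takes time $O(n^2mL\log(2L)\cdot\mathrm{polylog}(nm/\varepsilon))$ and memory $O(m\log m+n^2+n\log(1/\varepsilon))$.*

*Proof.* Put
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad\lambda=\big\lceil\log_2\big(J(L+1)(2\ell+1)/\varepsilon\big)\big\rceil.$$
Run up to $J$ traversals with independent seeds. Abort a traversal just before a visit that would bring the number of visited subgroups above $L$, or the sum of their budgets above $2LB$. Stop at the first traversal that is not aborted, and give up if there is none.

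(1) Order $R_s$ by nonincreasing $t$, breaking ties in a fixed way. Let $A$ consist of its first $\min(L+1,|R_s|)$ members. This set does not depend on the seeds. By Lemma 5, with probability at least $1-\varepsilon$, no member of $A$ is stranded under any of the $J$ seeds.

Assume this event. Parents have strictly larger $t$, so they lie in $R_s$ and come earlier in the order. By induction, a traversal that is not aborted visits all of $A$. If $|R_s|>L$, this is impossible. Otherwise $A=R_s$, as required.

(2) At most $|R_s|\le L$ subgroups are visited, and their budgets sum to at most $\sum_{Y\in R_s}b(Y)$. This is a sum over a fixed set, so its expectation is at most $LB$. By Markov's inequality, each traversal is aborted with probability at most $1/2$. All $J$ are aborted with probability at most $\varepsilon$.

(3) At a visited subgroup $Y$ there are at most $n$ candidates. For each, we compute a closure and run Algorithm 1. If it succeeds, we generate at most $2\ell b(Y)$ pairs and evaluate their weights, at cost $O(\lambda(n+\ell))$ each. By Lemmas 3 and 4, the work at $Y$ is $O(\ell^2b(Y)n^2(m+\lambda))$. The total, including the generation of seeds, is therefore
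$$O\big(JL\lambda\ell^5n^2(m+\lambda)\big).$$
We have $\lambda=\log_2L+O(\log(m/\varepsilon))$ and $\log_2L\le m$, which gives the time bound.

A seed occupies $O(m\ell+\lambda n)$ words, where $\lambda=O(n+\log\ell+\log(1/\varepsilon))$. The recursion has depth at most $n$ and occupies $O(n^2)$ words. The remaining work needs $O(n+m)$ words. ∎

#### 4.3.3 The Main Theorem

**Theorem 7.** *Let the quality be as in Section 2.1, and let $M=|R^*|$. Task 1 can be solved in each of the following ways, without knowledge of $M$ or $\theta^*$.*

**(a)** *For $0<\delta\le1/2$, by a randomized algorithm that uses memory $O(m\log m+n(n+k+\log(1/\delta)))$ and, with probability at least $1-\delta$, returns an exact solution within time*
$$O\big(n^2m\,M\log(2M)\cdot\mathrm{polylog}(nm/\delta)\big).$$

**(b)** *Deterministically, in time $O(n^2m^2M\log m)$ and memory $O(m+kn)$.*

**(c)** *Deterministically, in time $O(n^2mM)$ and memory $O(Mn^2+m)$.*

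*Proof of (a).* Use Lemma 6 with $\varepsilon=\delta/(2(n+1)(\ell+1))$. During each traversal, keep the best $k$ visited subgroups in a heap. This costs $O(n)$ time per visit and $O(kn)$ memory.

```text
Algorithm 3: Top-k search
 1  for L = 1, 2, 4, ..., 2^min(n,m)
 2      lo := -1;  hi := |P| + 1;  G := {}
 3      while hi - lo > 1
 4          s := floor((lo + hi)/2)
 5          if List(s, L) gives up, set lo := s
 6          else set hi := s and G := the best (at most k) subgroups
                 of the completed traversal
 7      if hi = 0, or |G| = k and all qualities in G are ≥ ω(hi - 1)
 8          return G
 9  report failure
```

There are at most $(n+1)(\ell+1)$ calls to List, each with fresh randomness. With probability at least $1-\delta$, every completed traversal visits exactly its set $R_s$, and no call with $|R_s|\le L$ gives up. Assume this event.

In line 7, $G$ consists of the best members of $R_{hi}$. If $hi=0$, then $R_{hi}=R$. Otherwise, every relevant subgroup outside $R_{hi}$ has quality at most $\omega(hi-1)$. In both cases, a set returned in line 8 solves Task 1.

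Let $s^*\ge0$ be the least integer with $\omega(s^*)\ge\theta^*$, so that $R^*=R_{s^*}$. Consider an iteration with $L\ge M$. A call with $s\ge s^*$ has $|R_s|\le L$ and does not give up. The binary search therefore ends with $lo<s^*$, and hence with $hi\le s^*$.

If $hi=0$, the algorithm returns. Otherwise $\omega(hi-1)<\theta^*$, so $\theta^*$ is finite. Since $R_{hi}\supseteq R^*$, the set $G$ then has $k$ members, all of quality at least $\theta^*$, and the algorithm again returns.

Thus only limits $L<2M$ are used, with at most $\ell+1$ calls for each. Summing the bounds of Lemma 6 proves (a).

*Proof of (b).* Replace the randomized test in Algorithm 2 by the following one. Check whether $N\setminus FP(Z)$ is a certificate. If it is, make it irredundant, and take as parent pair the pair $(Y_e,f_e)$ of its first member $e$. This takes time $O(nm^2)$ and memory $O(n+m)$.

By Lemmas 2 and 3 and induction on decreasing $t$, this traversal visits every member of $R_s$ exactly once, and nothing else. The work per visited subgroup is $O(n^2m^2)$.

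The subgroups on the recursion stack are nested. It therefore suffices to store the depth at which each feature entered, together with one loop index per depth. The traversal thus needs memory $O(n+m)$.

Let List give up just before its $(L+1)$-st visit. It then never errs, and the analysis of Algorithm 3 gives (b).

*Proof of (c).* Here we process *candidates* in order of nonincreasing $t$, using a bucket queue and removing duplicates with a prefix tree. The root is the first candidate. Whenever a processed candidate $Y$ is found to be relevant, we generate the candidates $\Gamma(Y+f)$ for all $f\in F$ and store pointers to them. Each of these either equals $Y$ or has smaller $t$.

For every processed candidate $W$ we also store a pointer to a relevant subgroup $d(W)\subseteq W$ with $FP(d(W))=FP(W)$. To process $Z$, do the following for each $p\notin TP(Z)$. Start with $Y$ equal to the root, and for each $f\in Z\cap p$ in turn set
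$$Y:=d(\Gamma(Y+f)).$$

All subgroups that occur here are closed subsets of $Z\cap p$, so they have more true positives than $Z$. Inductively, $Y$ is a processed relevant subgroup, so $\Gamma(Y+f)$ has been generated. Because of the processing order, it has also been processed. Each update therefore consists of two pointer lookups.

An update makes $FP(Y)$ a subset of its previous value and of $FP(\{f\})$. At the end we thus have $FP(Y)\subseteq FP(Z\cap p)$. Equality holds because $Y\subseteq Z\cap p$.

We now compare the stored count $|FP(Y)|$ with $|FP(Z)|$. If they agree for some $p$, then $Z$ is irrelevant and we set $d(Z)=Y$. Otherwise $N\setminus FP(Z)$ is a certificate, so $Z$ is relevant and we set $d(Z)=Z$. The whole test takes time $O(nm)$.

By Lemma 3 and induction, when $Z$ is about to be processed, all relevant subgroups with more true positives have been processed. We stop at this moment if $k$ relevant subgroups of quality at least $\omega(t(Z))$ have been found. We also stop if the queue is empty, in which case all of $R$ has been processed. In either case the best subgroups found solve Task 1.

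If $\omega(t(Z))<\theta^*$, the $k$ best relevant subgroups have more true positives than $Z$, so we do stop. Hence only members of $R^*$ are expanded, and there are at most $1+nM$ candidates. Each costs $O(nm)$ time and $O(n)$ memory, and the bucket queue needs $O(m)$ further words. ∎

## 5 Listing All Relevant Subgroups

The same traversals strengthen the output-polynomial guarantee of [7].

**Theorem 8.** *The relevant subgroups can be listed without repetition in either of the following ways.*

**(a)** *Deterministically, with delay $O(n^2m^2)$ and memory $O(n+m)$.*

**(b)** *For $0<\delta\le1/2$, by a randomized algorithm that uses memory $O(m\log m+n^2+n\log(1/\delta))$ and, with probability at least $1-\delta$, lists all of $R$ within total time $\tilde O(n^2m\,|R|\log(2|R|))$.*

*Proof.* For (a), run the traversal from Theorem 7(b) with $s=0$. Output a subgroup on entering it if its depth is even, and on leaving it if its depth is odd. Of any two consecutive entering or leaving events, at least one produces an output. Between consecutive events, at most $n$ candidates are tested, each in time $O(nm^2)$.

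For (b), call $\mathrm{List}(0,L)$ silently for $L=1,2,4,\dots,2^{\min(n,m)}$, with $\varepsilon=\delta/(2(n+1))$, until a traversal completes. Then repeat that traversal with the same seed and output its subgroups. By Lemma 6, with probability at least $1-\delta$, it visits exactly $R$ and has $L<2|R|$. ∎

## 6 Conclusions

For qualities that are monotone in the true and false positive counts, the top-$k$ relevant subgroups can be found in polynomial memory at a cost governed by the unpruned relevant subgroups alone. With randomization, the cost per such subgroup is nearly linear in the number of records, although an isolated relevance test is conditionally quadratic. The reason is that every member of an irredundant certificate supplies its own predecessor.

Our results are asymptotic, and we have not evaluated the algorithms experimentally. It remains open whether polynomial memory and a near-linear dependence on $m$ can be achieved together without randomization.
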